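# The degree of sum-of-squares proofs of logarithmic Sobolev inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic Sobolev constant of a finite Markov chain can be bounded from below by a convergent hierarchy of semidefinite programs, due to Faust and Fawzi. In this paper we determine the level at which this hierarchy becomes accurate for all chains at once. The answer is $\pi_*^{-1/4}$, where $\pi_*$ is the smallest stationary probability. For chains with uniform stationary distribution on $n$ states, every level $d\gg n^{1/4}$ gives the constant up to a factor $1+o(1)$, whereas for $d\ll n^{1/4}$ the worst-case loss is a factor of order $\log(n/d^4)$. This loss occurs on the hypercube, and it occurs on discrete tori exactly when the dimension is at least five. Finally, we prove that the logarithmic Sobolev inequality of any finite chain has only finitely many normalized extremal functions, and deduce that the sharp inequality always follows from a polynomial one.

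## 1 Introduction

Let $K$ be an irreducible Markov kernel on a set $\mathcal X$ of $n\ge2$ states, with stationary distribution $\pi$. Write $\pi_*=\min_i\pi_i$ and $\pi^*=\max_i\pi_i$. We equip $\mathbb R^{\mathcal X}$ with the inner product $\langle x,y\rangle=\mathbb E_\pi[xy]$ and its norm $\|x\|$, and we set
$$\mathcal E(x,x)=\frac12\sum_{i,j}\pi_iK_{ij}(x_i-x_j)^2,\qquad \operatorname{Ent}_\pi[x^2]=\sum_i\pi_ix_i^2\log\frac{x_i^2}{\|x\|^2}.$$

**The logarithmic Sobolev constant.** Let $\alpha$ and $\lambda$ be the largest numbers such that $\mathcal E(x,x)\ge\alpha\operatorname{Ent}_\pi[x^2]$ and $\mathcal E(x,x)\ge\lambda\operatorname{Var}_\pi[x]$ for all $x$. It suffices to check the first inequality on $S^\pi=\{x\ge0:\|x\|=1\}$. The spectral gap $\lambda$ is an eigenvalue, and it determines $\alpha$ up to a logarithmic factor [9]:
$$\frac2\lambda\le\frac1\alpha\le\frac{2+\log(1/\pi_*)}\lambda.\tag{1.1}$$

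**The sum-of-squares hierarchy.** Faust and Fawzi [12] certify lower bounds on $\alpha$ by replacing the entropy with a polynomial majorant. Let $\mathsf{SOS}_d$ be the cone of polynomials
$$\sigma_0(x)+\sum_ix_i\sigma_i(x)+\chi(x)(\|x\|^2-1),$$
where $\sigma_0$ and the $\sigma_i$ are sums of squares, $\deg\sigma_0\le2d$, and the $\sigma_i$ and $\chi$ have degree at most $2d-2$. For $d\ge2$, define $1/\alpha_d$ as the infimum of the numbers $\gamma$ for which there are univariate polynomials $p_i$ of degree at most $2d$ with
$$\gamma\,\mathcal E(x,x)-\sum_i\pi_ip_i(x_i)\in\mathsf{SOS}_d,\qquad p_i(t)\ge t^2\log t^2\ \text{ on }[0,\pi_i^{-1/2}].\tag{1.2}$$
In [12] the second constraint is imposed through a Padé approximant of order $m$. This gives a semidefinite program whose size is polynomial in $m$ but exponential in $d$, so $d$ is the parameter that matters. We account for $m$ in Remark 1.

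**The question.** It is proved in [12] that $\alpha_d\uparrow\alpha$ for each chain, by an argument that gives no bound on $d$. On small chains the level $d=3$ is often accurate to several digits. *How good is level $d$ on the worst chain, and at which level does the hierarchy begin to improve on (1.1)?*

### 1.1 Contributions

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line. Our main result is the following.

**Theorem 1.1** (see also Theorem 3.5)**.** *For every irreducible chain and every $d\ge2$,*
$$\frac1\alpha\le\frac1{\alpha_d}\le\frac1\alpha+\frac C\lambda\left[\log\Big(1+\frac1{\pi_*d^4}\Big)+d^{-1/100}\right].$$

Since $\lambda\ge2\alpha$, the relative error tends to zero as soon as $d\gg\pi_*^{-1/4}$, with no assumption on the chain. The next theorem shows that this is the true threshold.

**Theorem 1.2.** *Let $d\ge2$.*

*(i) Every irreducible chain satisfies $\displaystyle\frac1{\alpha_d}\ge\frac1{34\lambda}\log\frac{\lambda^2}{\pi^*d^4}$.*

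*(ii) The simple random walk on the hypercube with $n$ vertices satisfies $\alpha/\alpha_d\ge c\log(n/d^4)$.*

*(iii) For every $\delta>0$ there is $c_\delta>0$ such that, for every fixed $B\ge1$ and $d=\lfloor Bn^{1/4}\rfloor$, the same walk satisfies $\liminf_{n\to\infty}\alpha/\alpha_d\ge1+c_\delta B^{-4-\delta}$.*

Suppose, for instance, that $\pi$ is uniform and $\lambda=n^{-o(1)}$. Then at all levels $d\le n^{1/4-\delta}$ the value $\alpha_d$ is of order $\lambda/\log n$, which is what (1.1) gives for free. At levels $d\gg n^{1/4}$ it is $(1-o(1))\alpha$. The two theorems also give the dependence of the degree on the accuracy.

**Corollary 1.3.** *Let $d(\epsilon,M)$ be the least level at which $\alpha\le(1+\epsilon)\alpha_d$ for all chains with $\pi_*\ge1/M$. For $\epsilon\in(0,1]$, $\delta>0$ and all $M\ge M_0(\epsilon,\delta)$,*
$$c_\delta\,\epsilon^{\delta}\,(M/\epsilon)^{1/4}\le d(\epsilon,M)\le C\,(M/\epsilon)^{1/4}.$$

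Our last result says that, when the degree is unrestricted, passing to a polynomial majorant loses nothing.

**Theorem 1.4.** *For every irreducible chain, only finitely many $x\in S^\pi$ satisfy $\mathcal E(x,x)=\alpha\operatorname{Ent}_\pi[x^2]$. Moreover, there is a polynomial $p$ with $p(t)\ge t^2\log t^2$ on $[0,\pi_*^{-1/2}]$ such that $\mathcal E(x,x)\ge\alpha\sum_i\pi_ip(x_i)$ on $S^\pi$.*

### 1.2 Overview of approach

Let $A$ be the self-adjoint operator with $\langle x,Ax\rangle=\mathcal E(x,x)/\alpha$. By duality, we must prove the logarithmic Sobolev inequality for pseudo-expectations. If the deficit in the inequality were convex, we could replace a pseudo-expectation by its mean and apply the true inequality. It is not convex: half its Hessian is $A-2-\operatorname{diag}(\log x_i^2)$.

However, coordinates of height at most $e^{k/2}$ subtract at most $k$ from this operator, which is harmless on the part of the spectrum of $A$ above $k+2$. We show that it therefore suffices to know, for each $k$, the projection of $x$ on the remaining eigenvectors to within $o(e^{k/2})$ in each coordinate.

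A reweighting of degree $O(\ell)$ simulates an observation of $x$ in Gaussian noise of variance $1/\ell$. By hypercontractivity, each coordinate of the projected noise has variance $O(e^k\pi_*^{-\theta}/\ell)$, where
$$\theta=\frac2{1+e^2}=0.2384\ldots$$
Because $e^2>7$, this exponent is smaller than $1/4$. The bottleneck is then the univariate approximation of the logarithm on $[0,\pi_*^{-1/2}]$, which takes degree $\pi_*^{-1/4}$.

### 1.3 Related work

Faust and Fawzi raise the problem of quantifying their convergence theorem for a fixed majorant [12, Remark 1]. We know of no earlier degree bound for their hierarchy, in either direction. The general bounds for sums of squares on the sphere [10, 11, 17] have additive errors, which are unsuitable here because the deficit vanishes at $x=\mathbf 1$. They also require a level at least of order $n$. The optimal rates announced in [7] have constants that depend on the dimension and on the polynomial.

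Frank and Ivanisvili [13] proved that $\alpha=\lambda/2$ on every cycle of length at least four by means of a cubic majorant, and suggested that the same device could be useful elsewhere. Section 5 locates its limit on tori. Theorem 1.2 contrasts with the constant-degree proofs of hypercontractive inequalities on the hypercube in [4].

Several of our tools have precedents.

- Hypercontractivity is used to bound the dimension of a subspace in [4], following the eigenspace enumeration of [2].
- Conditioning and reweighting of pseudo-expectations come from [5, 6], and powers of linear forms serve as kernels in [10, 17].
- Our use of Gaussian noise is modelled on the dual Sudakov inequality [16].
- Matching heights with spectral cutoffs is the idea behind the proofs of Sobolev inequalities in [8, 18].
- Degree lower bounds from Markov's inequality are classical, see [14].
- Ax's theorem was recently combined with curve selection to show that Gaussian mixtures have finitely many modes, see [1, 15] and the work of Wang described in [15]. Section 6 uses the same combination.

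### 1.4 Organization

Section 2 collects preliminaries. We prove Theorem 1.1 in Section 3, and Theorem 1.2 and Corollary 1.3 in Section 4. Section 5 treats discrete tori, and Section 6 proves Theorem 1.4. Two lemmas on univariate polynomials are proved in the appendix.

## 2 Background

We write $N=\pi_*^{-1/2}$, so that $S^\pi\subset[0,N]^n$ and $n\le N^2$. Functions of one variable are applied to vectors coordinatewise. We put $\mu=\mu(x)=\mathbb E_\pi[x]$. On the unit sphere, $\|x-\mathbf 1\|^2=2(1-\mu)$.

**Sums of squares.** The product of an element of $\mathsf{SOS}_j$ and a sum of squares of degree $2k$ lies in $\mathsf{SOS}_{j+k}$. A polynomial that vanishes on the unit sphere is divisible by $\|x\|^2-1$, so we may freely use identities that hold on the sphere. For a unit vector $v$, two such identities are
$$1-\langle v,x\rangle^2=\|x-\langle v,x\rangle v\|^2,\qquad 1-\langle v,x\rangle=\tfrac12\|x-v\|^2.$$
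A polynomial $u$ of degree at most $2j$ that is nonnegative on $[a,b]$ has the form $\sigma+(t-a)(b-t)\sigma'$, with $\sigma,\sigma'$ sums of squares of degrees at most $2j$ and $2j-2$ (the Markov–Lukács theorem). Hence:

- **(U1)** If $u\ge0$ on $[-1,1]$, then $u(\langle v,x\rangle)\in\mathsf{SOS}_j$.
- **(U2)** If $u\ge0$ on $[0,1]$ and $v\ge0$, then $u(\langle v,x\rangle)\in\mathsf{SOS}_{j+1}$. In particular, $u(x_i)\in\mathsf{SOS}_{j+1}$ whenever $u\ge0$ on $[0,N]$.

The quadratic form $\mathcal E(x,x)-\lambda\operatorname{Var}_\pi[x]$ is a sum of squares, and $2\operatorname{Var}_\pi[x]-\|x-\mathbf 1\|^2=\mu\|x-\mathbf 1\|^2$ on the sphere. Therefore
$$\tfrac2\lambda\mathcal E(x,x)-\|x-\mathbf 1\|^2\in\mathsf{SOS}_2.\tag{2.1}$$

**Pseudo-expectations.** A *pseudo-expectation of level $d$* is a linear functional $\Lambda$ on the polynomials of degree at most $2d$ that is nonnegative on $\mathsf{SOS}_d$ and has $\Lambda[1]=1$. It satisfies the Cauchy–Schwarz inequality for polynomials of degree at most $d$.

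The cone $\mathsf{SOS}_d$ is closed. Indeed, modulo $\|x\|^2-1$ it is a linear image of a product of cones of positive semidefinite Gram matrices. Only the zero element of this product is mapped to zero, because a polynomial that vanishes on the relative interior of $S^\pi$ vanishes on the whole sphere. Also, $1$ is an interior point of $\mathsf{SOS}_d$, because $\sum_{j\le d}\|x\|^{2j}$ has a positive definite Gram matrix. It follows that $F\in\mathsf{SOS}_d$ if and only if $\Lambda[F]\ge0$ for every $\Lambda$ of level $d$.

If $H$ is a sum of squares of degree $2k<2d$, the functional $F\mapsto\Lambda[HF]$ is either zero or a positive multiple of a pseudo-expectation of level $d-k$. We call the latter the *reweighting* of $\Lambda$ by $H$.

**Hypercontractivity.** The kernel of $A$ consists of the constants, and by (1.1) all other eigenvalues of $A$ are at least $2$. For real $k\ge0$, let $\Pi_k$ be the orthogonal projection on the span of the eigenvectors with eigenvalue at most $k$.

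**Lemma 2.1.** *For all $y$ and $i$ we have $|(\Pi_ky)_i|\le N^\theta\min(e^{k/2},N)\,\|y\|$.*

*Proof.* The semigroup $e^{-tA}$ is reversible and has logarithmic Sobolev constant $1$. By [9, Theorem 3.5], it is a contraction from $L^2(\pi)$ to $L^q(\pi)$ for $q=1+e^{4t}$. With $t=1/2$ we get
$$\|\Pi_ky\|_\infty\le N^{2/q}\|\Pi_ky\|_{L^q(\pi)}\le N^\theta\|e^{A/2}\Pi_ky\|\le N^\theta e^{k/2}\|y\|.$$
The other bound follows from $\|\Pi_ky\|_\infty\le N\|y\|$. ∎

**Univariate functions.** Let
$$\phi(t)=t^2\log t^2-t^2+1=(t-1)^2h(t).$$
Then $\phi(1)=\phi'(1)=0$, $\phi''(t)=4+4\log t$, and $\mathbb E_\pi[\phi(x)]=\operatorname{Ent}_\pi[x^2]+\phi(\|x\|)$. Taylor's formula and partial fractions give, respectively,
$$h(t)=2+4\int_0^1(1-s)\log(1-s+st)\,ds=1+\int_0^\infty\frac t{t+u}\,\frac{2u\,du}{(1+u)^2}.\tag{2.2}$$
Thus $h$ is increasing, $1\le h(t)\le1+2t$ for $t\ge0$, and $2\log t-1\le h(t)\le2\log t+2$ for $t\ge1$.

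The Fejér polynomial $W_{\ell,T}$ is defined by $W_{\ell,T}(T\sin^2\vartheta)=\big(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\big)^2$. It has degree $\ell-1$, and
$$W_{\ell,T}(0)=1,\qquad0\le W_{\ell,T}(t)\le\min\Big(1,\frac T{\ell^2t}\Big)\quad\text{on }[0,T].\tag{2.3}$$
Markov's inequality states that $\max_{[0,T]}|u'|\le\frac2T(\deg u)^2\max_{[0,T]}|u|$ for every polynomial $u$.

## 3 The upper bound

Fix an integer $\ell\ge3$ and put $\tau=2N/\ell^2$. We first choose the majorant. We then bound the amount by which a pseudo-expectation can violate the inequality in terms of its low-frequency fluctuations. Finally we show that reweighting makes these fluctuations small.

### 3.1 Choice of polynomials

The following two lemmas are proved in Appendix A. The first supplies the majorant.

**Lemma 3.1.** *There is a polynomial $P$ of degree at most $3\ell$ such that $\phi(t)\le P(t)\le\phi(t)+\varepsilon(t-1)^2$ on $[0,N]$, where $\varepsilon=C\log(1+\tau^2)+1/\ell$.*

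The second cuts the logarithm into layers. Each layer is bounded above, and the layer with index $u$ is small at heights much less than $u$.

**Lemma 3.2.** *There are polynomials $\beta_u$, $u>0$, of degree at most $\ell$ such that for all $w\in[0,N]$,*
$$\beta_u(w)\le b_u:=1+\frac\tau{1+u},\qquad|\beta_u(w)|\le\frac{|w-1|}u,\qquad\log w\le\log(1+\tau^2)+\int_{\tau^2}^\infty\beta_u(w)\frac{du}{1+u}.$$

To the layer $u\ge\tau^2$ we assign the spectral cutoff
$$k(u)=3+\int_{\tau^2}^u\frac{2b_s\,ds}{1+s}\le3+2\log(1+u)+\frac{2\tau}{1+\tau^2}\le4+2\log(1+u).\tag{3.1}$$

### 3.2 Convexity at high frequencies

Call a vector $a$ a *centre* of a pseudo-expectation $\Lambda$ if $a=\Lambda[x]$ or $a=\mathbf 1$. To such a pair we associate
$$D=\Lambda\|x-\mathbf 1\|^2,\qquad\kappa_i(x)=\pi_i\big[(x_i-1)^2+(a_i-1)^2+D\big],\qquad V_k=\sum_i\Lambda\big[\kappa_i\cdot(\Pi_k(x-a))_i^2\big].$$
For either centre we have $a\in[0,N]^n$ and
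$$\Lambda\|x-a\|^2+\|a-\mathbf 1\|^2=D\le2.\tag{3.2}$$

**Proposition 3.3.** *Let $\Lambda$ be a pseudo-expectation of level $2\ell$ with centre $a$, and let $\varepsilon'=\varepsilon+2\log(1+\tau^2)$. Then*
$$\Lambda\big[\mathbb E_\pi P(x)\big]\le\Lambda\langle x,Ax\rangle+\varepsilon'D+\sqrt{DV_0}+V_3+4\int_{\tau^2}^\infty\frac{\sqrt{DV_{k(u)}}}{u(1+u)}\,du.$$

*Proof.* Put $y=x-a$, $w=(2a+x)/3$ and $\Delta=\Lambda\|y\|^2\le D$. For either centre, $\Lambda\langle\phi'(a),y\rangle=0$ and $\Lambda\langle Aa,y\rangle=0$.

For $x_i\in[0,N]$, Taylor's formula and the concavity of $\phi''$ give
$$\phi(x_i)-\phi(a_i)-\phi'(a_i)y_i=y_i^2\int_0^1(1-s)\phi''(a_i+sy_i)\,ds\le(2+2\log w_i)\,y_i^2.$$
By Lemmas 3.1 and 3.2, it follows that
$$P(x_i)\le\varepsilon(x_i-1)^2+\phi(a_i)+\phi'(a_i)y_i+y_i^2\Big[2+2\log(1+\tau^2)+\int_{\tau^2}^\infty\beta_u(w_i)\frac{2\,du}{1+u}\Big].$$
Both sides are polynomials in the single variable $x_i$, of degree at most $3\ell\le4\ell-2$. By (U2) we may apply $\Lambda$. Averaging over $i$ gives
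$$\Lambda\big[\mathbb E_\pi P(x)\big]\le\varepsilon'D+\mathbb E_\pi[\phi(a)]+2\Delta+\int_{\tau^2}^\infty\Lambda\langle y,\beta_u(w)y\rangle\frac{2\,du}{1+u}.\tag{3.3}$$
We bound the last three terms in turn.

*The centre.* The logarithmic Sobolev inequality for the vector $a$, together with $\phi(t)\le(1-t^2)^2$, gives $\mathbb E_\pi[\phi(a)]\le\langle a,Aa\rangle+(1-\|a\|^2)^2$. The last term vanishes if $a=\mathbf 1$. Otherwise $1-\|a\|^2=\Delta\le\min(1,D)$, so it is at most $\Lambda\|(I-\Pi_3)y\|^2+D\,\Lambda\|\Pi_3y\|^2$. In both cases,
$$\mathbb E_\pi[\phi(a)]\le\langle a,Aa\rangle+\Lambda\|(I-\Pi_3)y\|^2+V_3.\tag{3.4}$$

*The variance.* For either centre, $\Lambda[\langle\mathbf 1,y\rangle^2]=\Lambda[(\mu-1)\langle\mathbf 1,y\rangle]$. Hence, by Cauchy–Schwarz,
$$2\Lambda\|\Pi_0y\|^2=-\sum_i\pi_i\Lambda\big[(x_i-1)^2\langle\mathbf 1,y\rangle\big]\le\sqrt{DV_0},$$
and so
$$2\Delta\le2\Lambda\|(I-\Pi_0)y\|^2+\sqrt{DV_0}.\tag{3.5}$$

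*The layers.* Fix $u$, and write $y'=\Pi_{k(u)}y$ and $y''=y-y'$. Then
$$\langle y,\beta_u(w)y\rangle=\langle y'',\beta_u(w)y''\rangle+\langle y+y'',\beta_u(w)y'\rangle.$$
By Lemma 3.2 and (U2), the two polynomials
$$b_u-\beta_u(w_i),\qquad u^{-2}\big[(x_i-1)^2+(a_i-1)^2\big]-\beta_u(w_i)^2$$
belong to $\mathsf{SOS}_{\ell+1}$. Multiply them by $(y_i'')^2$ and $(y_i')^2$ respectively. Since $\ell+2\le2\ell$, we obtain
$$\Lambda\langle y'',\beta_u(w)y''\rangle\le b_u\Lambda\|y''\|^2,\qquad\Lambda\|\beta_u(w)y'\|^2\le V_{k(u)}/u^2.$$
Also $\Lambda\|y+y''\|^2\le4D$. By Cauchy–Schwarz,
$$\Lambda\langle y,\beta_u(w)y\rangle\le b_u\,\Lambda\|(I-\Pi_{k(u)})y\|^2+\frac2u\sqrt{DV_{k(u)}}.\tag{3.6}$$

Insert (3.4)–(3.6) in (3.3). Since $k'(u)=2b_u/(1+u)$, the terms involving the projections $I-\Pi_k$ add up to $\Lambda\langle y,A'y\rangle$, where
$$A'=2(I-\Pi_0)+(I-\Pi_3)+\int_3^\infty(I-\Pi_k)\,dk.$$
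On an eigenvector of $A$ with eigenvalue $s$, the operator $A'$ acts as $0$ if $s=0$, as $2$ if $2\le s\le3$, and as $s$ if $s>3$. There are no other eigenvalues, so $A'\preceq A$. It remains to note that $\langle a,Aa\rangle+\Lambda\langle y,Ay\rangle=\Lambda\langle x,Ax\rangle$. ∎

### 3.3 Gaussian reweighting

The next proposition does not involve the kernel $K$. Its error term is proportional to $D$, which is what will give a multiplicative guarantee.

**Proposition 3.4.** *Let $r=\lceil\log_2(n\ell)\rceil$ and assume $r\le\ell$. Let $\Lambda$ be a pseudo-expectation of level $4\ell$, and $D=\Lambda\|x-\mathbf 1\|^2$. There is a random pseudo-expectation $\Lambda^\omega$ of level $2\ell$, with a centre $a^\omega$ and associated weights $\kappa^\omega_i$, such that $\mathbb E_\omega\Lambda^\omega=\Lambda$ on polynomials of degree at most $4\ell$, and*
$$\mathbb E_\omega\sum_i\Lambda^\omega\big[\kappa^\omega_i\,\langle v_i,x-a^\omega\rangle^2\big]\le C\,\frac r\ell\,D\qquad\text{for all unit vectors }v_1,\dots,v_n.\tag{3.7}$$

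*Proof.* On the sphere, both $\mu^{2\ell}$ and $1-\mu^{2\ell}=\|x-\mu\mathbf 1\|^2\sum_{j<\ell}\mu^{2j}$ are sums of squares of degree $2\ell$. Toss a coin that shows heads with probability $\Lambda[\mu^{2\ell}]$.

*Heads.* Let $\Lambda^\omega$ be the reweighting of $\Lambda$ by $\mu^{2\ell}$, and let $a^\omega=\mathbf 1$. The polynomial $\|x-\mathbf 1\|^2-\langle v_i,x-\mathbf 1\rangle^2$ is a sum of squares. So the sum in (3.7) is at most $\Lambda^\omega\|x-\mathbf 1\|^4+(D^\omega)^2\le2\Lambda^\omega\|x-\mathbf 1\|^4$. By (U2) and the bound $t^{2\ell}(1-t)\le1/(2\ell)$ on $[0,1]$, this case contributes at most
$$8\Lambda\big[\mu^{2\ell}(1-\mu)^2\big]\le\frac4\ell\Lambda[1-\mu]=\frac{2D}\ell.$$

*Tails.* This case has probability $\Lambda[1-\mu^{2\ell}]\le2\ell\Lambda[1-\mu]=\ell D$. Let $\Lambda'$ be the reweighting of $\Lambda$ by $1-\mu^{2\ell}$, which has level $3\ell$. Let $g$ be a standard Gaussian vector for the inner product $\langle\cdot,\cdot\rangle$, and put
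$$H_g(x)=Z^{-1}\big(\sqrt\ell+\langle g,x\rangle\big)^{2\ell},$$
where the constant $Z$ is chosen so that $\mathbb E_gH_g(x)=1$ on the sphere. Draw $g$ with density $\Lambda'[H_g]$ relative to the Gaussian law. Let $\Lambda^\omega$ be the reweighting of $\Lambda'$ by $H_g$, and let $a^\omega=\Lambda^\omega[x]$. By construction $\mathbb E_\omega\Lambda^\omega=\Lambda$.

We claim that $g/\sqrt\ell$ is a good estimate of $x$. First fix a genuine unit vector $x$. Under the Gaussian law tilted by $H_g(x)$, we have $g=(\sqrt\ell+\zeta)x+g^\perp$, where $g^\perp$ is standard Gaussian on $x^\perp$ and independent of $\zeta$. With $s=\zeta/(2\sqrt\ell)$, the density of $\zeta$ is proportional to
$$(1+s)^{2\ell}e^{-2\ell s}e^{-\zeta^2/2}.$$
This is at most $e^{-\zeta^2/4}$ everywhere, because $(1+s)^2\le e^{2s+s^2}$. It is at least $e^{-3\zeta^2/4}$ for $\zeta\ge0$, because there $\log(1+s)\ge s-s^2/2$. Hence $\mathbb E\zeta^{2r}\le(Cr)^r$.

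For a unit vector $v$ we thus have the following identity on the sphere:
$$\mathbb E_g\big[H_g(x)\langle v,x-g/\sqrt\ell\rangle^{2r}\big]=\Psi(\langle v,x\rangle),\qquad\Psi(t)=\ell^{-r}\,\mathbb E\big(t\zeta+\sqrt{1-t^2}\,\xi\big)^{2r},$$
where $\xi$ is a standard normal variable independent of $\zeta$. The odd moments of $\xi$ vanish, so $\Psi$ is a polynomial of degree at most $2r$. It is at most $(Cr/\ell)^r$ on $[-1,1]$. Applying $\Lambda'$ and (U1) gives
$$\mathbb E_\omega\big[\Lambda^\omega\langle v,x-g/\sqrt\ell\rangle^{2r}\mid\text{tails}\big]\le(Cr/\ell)^r.$$

Nonnegative univariate polynomials are sums of squares, so $\Lambda^\omega$ satisfies Jensen's inequality for convex polynomials in $\langle v,x\rangle$. It also respects the inequality $(s-t)^{2r}\le2^{2r-1}(s^{2r}+t^{2r})$ for $s$ affine in $x$ and $t$ constant. Replacing $g/\sqrt\ell$ by the mean $a^\omega$ therefore costs a factor of at most $4^r$. With $z_i=\langle v_i,x-a^\omega\rangle$ and $\Gamma=C'r/\ell$ for a large universal $C'$, we obtain
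$$\mathbb E_\omega\big[\Lambda^\omega[z_i^{2r}]\mid\text{tails}\big]\le(\Gamma/2)^r.$$

The polynomials $\kappa_i^\omega$ and $\Gamma+\Gamma^{1-r}z_i^{2r}-z_i^2$ are sums of squares. Moreover $6-\kappa^\omega_i\in\mathsf{SOS}_1$, by (3.2) and the identity $2-\|x-\mathbf 1\|^2=2\mu$. Hence
$$\Lambda^\omega[\kappa^\omega_iz_i^2]\le\Gamma\,\Lambda^\omega[\kappa^\omega_i]+6\Gamma^{1-r}\Lambda^\omega[z_i^{2r}].$$
We have $\sum_i\Lambda^\omega[\kappa^\omega_i]\le3D^\omega$ and $\mathbb E_\omega D^\omega=D$. So the tails case contributes at most $3\Gamma D+6\Gamma n2^{-r}\ell D\le9\Gamma D$. ∎

### 3.4 Proof of Theorem 1.1

**Theorem 3.5.** *Suppose that $\ell=\lfloor d/4\rfloor$ satisfies $\ell\ge\max(3,\log_2(n\ell))$, and let $\eta=\big(\pi_*^{-\theta}\log(nd)/d\big)^{1/2}$. Then*
$$\frac1{\alpha_d}\le\frac1\alpha+\frac C\lambda\left[\log\Big(1+\frac1{\pi_*d^4}\Big)+\eta\log d+\eta^2\right].$$

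*Proof.* Let $\Lambda$ be a pseudo-expectation of level $d$, and decompose it by Proposition 3.4. By Lemma 2.1 and (3.7), for every $k\ge0$,
$$\mathbb E_\omega V_k^\omega\le C\eta^2\min(e^k,N^2)\,D,\qquad\text{hence}\qquad\mathbb E_\omega\sqrt{D^\omega V_k^\omega}\le C\eta\min(e^{k/2},N)\,D.$$
By (3.1) and the bound $N/\tau^2\le\ell^4$,
$$\int_{\tau^2}^\infty\frac{\min(e^{k(u)/2},N)}{u(1+u)}\,du\le e^2\log_+\frac N{\tau^2}+1\le C\log d.$$
Apply Proposition 3.3 to $\Lambda^\omega$ and average over $\omega$. This gives
$$\Lambda\big[\mathbb E_\pi P(x)\big]\le\frac1\alpha\Lambda[\mathcal E(x,x)]+C(\varepsilon'+\eta\log d+\eta^2)\,D.$$
By (2.1), $D\le\frac2\lambda\Lambda[\mathcal E(x,x)]$. Since $\Lambda$ is arbitrary, (1.2) holds with $p_i(t)=t^2-1+P(t)$ and $\gamma=\frac1\alpha+\frac C\lambda(\varepsilon'+\eta\log d+\eta^2)$. Finally, $\tau^2\le C/(\pi_*d^4)$ and $1/\ell\le C\eta^2$. ∎

*Proof of Theorem 1.1.* The inequality $\alpha_d\le\alpha$ is clear. Let $d_0$ be a large universal constant.

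Suppose first that $d\ge\max(d_0,\pi_*^{-0.245})$. Then $n\le d^5$, so Theorem 3.5 applies. Since $\theta/0.245<0.974$, we have $\eta\le Cd^{-0.013}\sqrt{\log d}$, and therefore $\eta\log d+\eta^2\le Cd^{-1/100}$.

In the remaining case, $\log(1+1/(\pi_*d^4))\ge c(1+\log N)$. Take $p_i(t)=t^2-1+h(N)(t-1)^2$. By (2.1), $1/\alpha_d\le2h(N)/\lambda\le4(1+\log N)/\lambda$, which suffices. ∎

*Remark 1 (Padé approximants).* Let $\alpha_{d,m}$ be the value of the semidefinite program of [12], in which $\log t$ is replaced by its $(m+1,m)$ Padé approximant $\overline{r_m}$. By [12, Theorem 3.4], $0\le\overline{r_m}(t)-\log t\le\frac{(t-1)^2}{(m+1)^2t}$ for $t>0$ and $m\ge2$. Adding $2N(t-1)^2/(m+1)^2$ to each $p_i$ and using (2.1), we get
$$\frac1{\alpha_d}\le\frac1{\alpha_{d,m}}\le\frac1{\alpha_d}+\frac{4N}{\lambda(m+1)^2}.$$
So our lower bounds hold for every $m$, and Theorem 1.1 holds for $\alpha_{d,m}$ once $m\ge d^{1/200}\pi_*^{-1/4}$.

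## 4 Lower bounds

In this section we do not use the sum-of-squares condition in (1.2), but only that the polynomial in it is nonnegative on $S^\pi$. The bounds therefore apply to any proof that passes through majorants $p_i$ of degree at most $2d$.

Evaluating at $x=\mathbf 1$ shows that $p_i(1)=0$ for all $i$, so $p_i$ is tangent to $t^2\log t^2$ at $t=1$. We can thus write $p_i(t)=t^2-1+(t-1)^2q_i(t)$, where $q_i\ge h$ on $[0,\pi_i^{-1/2}]$ and
$$\sum_i\pi_i(x_i-1)^2q_i(x_i)\le\gamma\,\mathcal E(x,x)\qquad\text{on }S^\pi.\tag{4.1}$$
If the automorphisms of the chain act transitively, we may average over them and assume that all the $q_i$ equal one polynomial $q$.

**Lemma 4.1.** *Let $\psi:\mathcal X\to[0,1]$ satisfy $0<\|\psi\|\le1/2$, and let $S=\{i:\psi_i=1\}$. Then $\sum_{i\in S}\pi_iq_i(t)\le4\gamma\,\mathcal E(\psi,\psi)$ for $0\le t\le1/\|\psi\|$.*

*Proof.* By continuity there is $s\ge0$ such that $x=s(\mathbf 1-\psi)+t\psi$ lies in $S^\pi$. We have $|1-s|\le\|x-s\mathbf 1\|\le|t-s|/2$, and hence $|t-s|\le2|t-1|$. So $\mathcal E(x,x)\le4(t-1)^2\mathcal E(\psi,\psi)$. Now drop the terms with $i\notin S$ from (4.1) and divide by $(t-1)^2$. The case $t=1$ follows by continuity. ∎

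### 4.1 General chains

*Proof of Theorem 1.2(i).* Let $f$ have mean zero, norm one and $\mathcal E(f,f)=\lambda$. Taking $x=(\mathbf 1+sf)/\sqrt{1+s^2}$ in (4.1) and letting $s\to0$ gives
$$\gamma\lambda\ge\min_iq_i(1)\ge2.$$
Put $T=(\pi^*)^{-1/2}$ and $t=\lambda T/d^2$. We may assume $t>1$. As $\lambda\le2$ and $d\ge2$, this implies $T>2$ and $t\le T$.

Lemma 4.1, applied to the indicator of $\{i\}$, gives $0\le q_i\le4\gamma$ on $[0,T]$. By Markov's inequality, $|q_i'|\le32d^2\gamma/T$ there. Thus
$$q_i(1)\ge q_i(t)-32\gamma\lambda\ge2\log t-1-32\gamma\lambda,$$
and so $34\gamma\lambda\ge2\log t$. ∎

### 4.2 The hypercube

To remove the factor $\lambda^2$ from the logarithm, we use a weighted form of the same argument.

**Lemma 4.2.** *If a polynomial $q$ of degree at most $2d$ satisfies $h(t)\le q(t)\le Y(1+t)^{4/5}$ on $[0,N]$, then $Y\ge c\log(N/d^2)$.*

*Proof.* Put $\rho=N/d^2$. As $Y\ge1$, we may assume $\rho\ge6$. Let $W=W_{d,N}$. By (2.3), $0\le qW\le Y(1+\rho)^{4/5}$ on $[0,N]$. Markov's inequality gives $|(qW)'|\le CY\rho^{-1/5}$ and $|W'|\le2/\rho$. At $t=\rho^{1/5}$ we therefore have $W(t)\ge1/2$ and $\frac12h(t)\le q(t)W(t)\le q(0)+CY\le CY$. Since $h(t)\ge\frac25\log\rho-1$, the claim follows. ∎

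For the simple random walk on $\{\pm1\}^\nu$ we have $n=2^\nu=N^2$, $\lambda=2/\nu$ and $\alpha=1/\nu$ [9].

*Proof of Theorem 1.2(ii).* We may assume $\nu\ge2$. The indicator $\psi$ of a subcube of codimension $j\in[2,\nu]$ has $\|\psi\|^2=2^{-j}$ and $\mathcal E(\psi,\psi)=2^{-j}j/\nu$. Lemma 4.1 gives $q\le4j\gamma\alpha$ on $[0,2^{j/2}]$. Hence
$$q(t)\le C\gamma\alpha\log(e+t)\qquad\text{on }[0,N],\tag{4.2}$$
and Lemma 4.2 applies with $Y=C\gamma\alpha$. ∎

*Proof of Theorem 1.2(iii).* Suppose that, along a sequence $\nu\to\infty$, there are feasible pairs $(\gamma,q)$ with $\gamma\alpha\to1+\epsilon$, where $\epsilon<1$. Fix an integer $j\ge3$ with $8/(j-2)<\delta$. In this proof, constants may depend on $j$. Put $P=(t-1)^2q$ and $G=P-\phi$, so that $G\ge0$ on $[0,N]$.

We first show that $G$ cannot be too small near $0$. Let $W=W_{d,N}$. For large $\nu$ we have $1/2\le d^2/N\le B^2$, so (2.3) and (4.2) give $0\le qW\le C$ on $[0,N]$. By Markov's inequality, for $i\le j$ the $i$-th derivatives of $qW$ and of $W$ are at most $CB^{2i}$ in absolute value. Also $W\ge1/2$ on $J=[0,1/(4B^2)]$. Therefore $|P^{(i)}|\le CB^{2i}$ on $J$ for $i\le j$.

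On the other hand, $|\phi^{(j)}(t)|=4(j-3)!\,t^{2-j}$. Let $s=c_0B^{-2j/(j-2)}$, with $c_0$ a small enough constant. Then $J'=[s,(j+2)s]$ is contained in $J$, and $|G^{(j)}|\ge cs^{2-j}$ on $J'$. By the mean value theorem for finite differences, $\sum_{i=0}^j\binom jiG(t+is)\ge cs^2$ for $t\in[s,2s]$. Integrating over $t$ gives
$$\int_{J'}G\ge cs^3.\tag{4.3}$$

Next we construct a nearly extremal function that often takes values in $J'$. Let $b=\sqrt{\log(1/s)}\ge1$, and define $x\in S^\pi$ by
$$x(z)=\frac{\exp\big(b(z_1+\dots+z_\nu)/\sqrt\nu\big)}{\cosh(2b/\sqrt\nu)^{\nu/2}}.$$
As $\nu\to\infty$, both
$$\frac{\mathcal E(x,x)}\alpha=\nu\Big(1-\frac1{\cosh(2b/\sqrt\nu)}\Big)\quad\text{and}\quad\operatorname{Ent}_\pi[x^2]=2b\sqrt\nu\tanh\frac{2b}{\sqrt\nu}-\nu\log\cosh\frac{2b}{\sqrt\nu}$$
tend to $2b^2$. So (4.1) gives $\limsup\mathbb E_\pi[G(x)]\le2b^2\epsilon$.

By the central limit theorem, the law of $x$ under $\pi$ converges to that of $se^{b\xi}$, with $\xi$ standard normal. This law has density at least $c/(sb)$ on $J'$. The functions $G$ are bounded and Lipschitz on $J'$, uniformly in $\nu$, so (4.3) gives $\liminf\mathbb E_\pi[G(x)]\ge cs^2/b$. We conclude that $\epsilon\ge cs^2/b^3\ge c_\delta B^{-4-\delta}$. ∎

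*Proof of Corollary 1.3.* The upper bound follows from Theorem 1.1 and $\lambda\ge2\alpha$. For the lower bound, take the hypercube with $M/2<n\le M$, and let $c_\delta$ be as in Theorem 1.2(iii). If $\epsilon\le c_\delta/2$, apply (iii) with $B=(c_\delta/2\epsilon)^{1/(4+\delta)}$ and use that $\alpha_d$ is nondecreasing in $d$. Otherwise it is enough to know that $d(\epsilon,M)\ge cM^{1/4}$, which follows from (ii). ∎

## 5 Discrete tori

A cubic majorant gives the exact constant on the cycle [13], and the constant of a torus follows from that of the cycle by tensorization. One might therefore expect low degree to suffice on every torus. This is true only up to dimension four.

**Theorem 5.1.** *Consider the simple random walk on $\mathbb Z_L^\nu$, where $L\ge3$ and $n=L^\nu$. If $\nu\le4$, then $\alpha/\alpha_2\le C$. If $\nu\ge5$, then $\alpha/\alpha_d\asymp1+\log_+(n/d^4)$ for all $d\ge2$, with constants that depend only on $\nu$.*

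*Proof.* Constants here may depend on $\nu$. We have $\alpha\asymp\lambda\asymp L^{-2}$ [9]. The eigenvalues of $I-K$ are indexed by the integer points $m\in(-L/2,L/2]^\nu$, and are of order $\lambda|m|^2$.

Let $\nu\le4$. For $j\ge0$, let $Q_j$ be the spectral projection of $I-K$ on $[0,2^j\lambda]$, and let $Q_{-1}=0$. The rank of $Q_j$ is at most $C2^{j\nu/2}\le C4^j$. Put $f=x-\mathbf 1$ and $g_j=(I-Q_{j-1})f$. By translation invariance, every coordinate of $g_j-g_{j+1}$ is at most $\sqrt{\operatorname{rank}Q_j}\,\|f\|\le C2^j$ on the unit sphere. These coordinates are affine in $x$, so by (U1) the bounds are certified in $\mathsf{SOS}_1$. Coordinatewise we have the finite telescoping sum
$$f^3=\sum_{j\ge0}(g_j-g_{j+1})(g_j^2+g_jg_{j+1}+g_{j+1}^2),$$
in which the second factors are sums of squares. Hence $C\sum_j2^j\|g_j\|^2-\mathbb E_\pi[f^3]\in\mathsf{SOS}_2$. By the spectral theorem, $\sum_j2^j\|g_j\|^2\le\|f\|^2+4\mathcal E(f,f)/\lambda$ as quadratic forms in $f$.

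Take $p_i(t)=t^2-1+(t-1)^2(1+2t)$, which is a majorant because $h(t)\le1+2t$. On the sphere, $\sum_i\pi_ip_i(x_i)=3\|f\|^2+2\mathbb E_\pi[f^3]$. With (2.1) this gives $1/\alpha_2\le C/\lambda$.

Now let $\nu\ge5$. The upper bound is Theorem 1.1. For the lower bound, let $t\in[2,N]$ and $R=\lfloor Lt^{-2/\nu}/4\rfloor$. If $R\ge1$, take $\psi_i=\min\big(1,(2-|i|_\infty/R)_+\big)$. Then $\|\psi\|^2\le(4R/L)^\nu\le t^{-2}$ and $\mathcal E(\psi,\psi)\le CR^{-2}\pi(\{\psi=1\})$. If $R=0$, let $\psi$ be the indicator of a point. In either case Lemma 4.1 gives $q\le C\gamma\lambda t^{4/\nu}$ on $[0,t]$. So Lemma 4.2 applies with $Y=C\gamma\alpha$. ∎

## 6 Exact polynomial majorants

We use the following theorem.

**Theorem 6.1** (Ax [3, Theorem 3])**.** *Let $r\ge1$, and let $y_1,\dots,y_r$ be complex power series in one variable, without constant term, that are linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

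*Proof of Theorem 1.4.* The function $F(x)=\langle x,Ax\rangle-\operatorname{Ent}_\pi[x^2]$ is nonnegative, and continuously differentiable away from $0$. Let $\mathcal Z$ be its zero set in $S^\pi$. The gradient of $F$ vanishes on $\mathcal Z$, which means that
$$(Ax)_i=2x_i\log x_i\qquad\text{for all }x\in\mathcal Z\text{ and }i\in\mathcal X.\tag{6.1}$$
If $x_i=0$, then (6.1) forces $x$ to vanish at all neighbours of $i$, and hence everywhere, which is impossible. So $\mathcal Z$ is a compact real-analytic subset of the open positive orthant.

Suppose that $\mathcal Z$ is infinite. Then it has a non-isolated point, and by the curve selection lemma it contains a nonconstant analytic arc $x(s)$. Put $y_i(s)=\log(x_i(s)/x_i(0))$. After relabelling, let $y_1,\dots,y_r$ be a basis of the $\mathbb Q$-span of $y_1,\dots,y_n$. Here $r\ge1$.

Every $x_i$ is algebraic over $\mathbb C(x_1,\dots,x_r)$, so the field $\mathbb C(x_1,\dots,x_n)$ has transcendence degree at most $r$. This field contains every $e^{y_i}$, and by (6.1) it also contains every $y_i$. This contradicts Theorem 6.1. Hence $\mathcal Z$ is finite.

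The function $F$ is analytic near $\mathcal Z$ and positive on the rest of $S^\pi$. By the Łojasiewicz inequality and compactness, there are $c_1>0$ and an integer $k\ge1$ such that $F(x)\ge c_1\operatorname{dist}(x,\mathcal Z)^{2k}$ on $S^\pi$. Let $T\subset(0,N)$ be the finite set of all coordinates of points of $\mathcal Z$, and let $\Omega(t)=\prod_{a\in T}(t-a)^{2k}$. Then $\Omega(x_i)\le C_1\operatorname{dist}(x,\mathcal Z)^{2k}$ on $S^\pi$, for some $C_1$ and all $i$.

Let $H$ be a polynomial that agrees with $t^2\log t^2$ to order $2k-1$ at each point of $T$. The function $(t^2\log t^2-H(t))/\Omega(t)$ extends continuously to $[0,N]$. By the Weierstrass theorem, some polynomial $U$ lies above it and within $c_1/C_1$ of it. Then $p=H+\Omega U$ satisfies
$$0\le p(t)-t^2\log t^2\le(c_1/C_1)\,\Omega(t)\qquad\text{on }[0,N].$$
Therefore $\mathbb E_\pi[p(x)]\le\operatorname{Ent}_\pi[x^2]+F(x)=\mathcal E(x,x)/\alpha$ on $S^\pi$. ∎

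## 7 Discussion

We have shown that, in the worst case, the level needed in the hierarchy is set by the approximation of one function of one variable. At the degree $\pi_*^{-1/4}$ that this requires, sums of squares are already strong enough to certify the resulting inequality for every chain. The majorant that we use depends only on $d$ and $\pi_*$.

**Further work.** Three questions remain.

- For a fixed chain and $d\to\infty$, Theorem 3.5 gives the rate $d^{-1/2}\log^{3/2}d$. We do not expect this to be optimal.
- Theorem 1.4 gives a polynomial inequality, but not a sum-of-squares certificate for it. We do not know whether every chain has $\alpha_d=\alpha$ for some finite $d$.
- Our lower bounds use that the majorant is a sum of univariate polynomials. They leave open what can be done with non-separable majorants, or with auxiliary variables.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

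Let $W=W_{\ell,2N}$. By (2.3), $W(0)=1$ and $0\le W(t)\le\min(1,\tau/t)$ on $[0,2N]$.

*Proof of Lemma 3.1.* Put $R_u(t)=W(t+u)^3$ for $0<u\le N$, and $R_u(t)=(t/u)^{2\ell}$ for $u>N$. Since $R_u(-u)=1$, the quotient $(t+uR_u(t))/(t+u)$ is a polynomial in $t$, of degree at most $3\ell-4$. Define
$$q(t)=1+\int_0^\infty\frac{t+uR_u(t)}{t+u}\,\frac{2u\,du}{(1+u)^2}.$$
Comparing with (2.2), we find for $t\in[0,N]$ that
$$0\le q(t)-h(t)\le\int_0^\infty\min\Big(1,\frac\tau u\Big)^3\frac{2u\,du}{(1+u)^2}+\int_N^\infty\Big(\frac Nu\Big)^{2\ell}\frac{2\,du}u.$$
The second integral equals $1/\ell$. Splitting the first at $u=\tau$ shows that it is at most $3\tau^2$, and also at most $2\log(1+\tau)+2/3$. So it is at most $C\log(1+\tau^2)$. In particular, the integral defining $q$ converges on $[0,N]$, and $q$ is a polynomial of degree at most $3\ell-4$. Take $P=(t-1)^2q$. ∎

*Proof of Lemma 3.2.* For $u>N$ put $\beta_u(w)=(w-1)/(1+u)$. For $u\le N$ put
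$$\beta_u(w)=\frac{w-1}{1+u}-\frac{(w-1)^2}{1+u}\cdot\frac{1-W(w+u)}{w+u}=\frac{w-1}{w+u}+\frac{(w-1)^2\,W(w+u)}{(1+u)(w+u)}.$$
The first expression shows that $\beta_u$ is a polynomial of degree at most $\ell$. The two expressions together show that, for every $u>0$ and $w\in[0,N]$,
$$\frac{w-1}{w+u}\le\beta_u(w)\le\frac{w-1}{1+u}.\tag{A.1}$$
This gives $|\beta_u(w)|\le|w-1|/u$. It also gives $\beta_u(w)\le1$ when $w\le1$ or $u>N$. In the remaining case, the second expression and the bound $W(w+u)\le\tau/(w+u)$ give $\beta_u(w)\le b_u$.

Finally,
$$\log w=\int_0^\infty\frac{w-1}{w+u}\,\frac{du}{1+u}.$$
The range $u\le\tau^2$ contributes at most $\log(1+\tau^2)$, and on the remaining range we use (A.1). ∎
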